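# OPTIMALITY OF LINEAR CONVERGENCE FOR A CLASS OF MONOTONE METHODS FOR NULL RECURRENT MATRIX POLYNOMIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix polynomial equation of an M/G/1-type Markov chain is studied in the null recurrent case, where Newton's method and cyclic reduction converge only linearly. Lower bounds are proved for all dimension-independent formulas built from linear combinations, products, inverses, and linear matrix equations that scale like the Newton correction equation. Suppose that such a formula has fixed scalars and returns an entrywise lower bound (or an upper bound) for the minimal nonnegative solution of every strictly substochastic equation. Then, on each irreducible, nondegenerate null recurrent equation, its error after $s$ operations is at least $c\theta^s$, where $\theta>0$ is an absolute constant and $c>0$ depends only on the equation. Hence no monotone iteration of this kind with bounded cost per step converges superlinearly there. For quadratic equations, a formula that uses only $s$ products and inverses and always returns nonnegative lower bounds is entrywise no better than $s+2$ steps of cyclic reduction. Finally, for methods that are not monotone, even with data-dependent scalars and low-rank shifts, the bound $c\theta^s$ holds in the worst case over equations of unbounded order with prescribed row sums.

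**Key words.** Matrix polynomial equation, Minimal nonnegative solution, Null recurrence, Newton's method, Cyclic reduction, Lower bound, Noncommutative power series.

**AMS subject classifications.** 65F45, 65H10, 60J22, 68Q17.

## 1. Introduction.

Let $n\ge2$, and let $\mathbf A=(A_0,\dots,A_n)$ be a tuple of nonnegative $m\times m$ matrices. Our subject is the cost of solving the matrix polynomial equation (MPE)

$$X=F(X),\qquad F(X)=\sum_{k=0}^nA_kX^k. \tag{1.1}$$

We call $\mathbf A$ *admissible* if $\sum_kA_k\mathbf 1\le\mathbf 1$, and *strictly admissible* if the inequality is strict in every row. For an admissible tuple, (1.1) has a minimal nonnegative solution $S=S(\mathbf A)$. It is the first passage matrix of an M/G/1-type Markov chain, or of a quasi-birth-and-death process when $n=2$ [2].

Latouche [14] proved that Newton's iteration from zero increases to $S$, and P.-C. Guo [10] extended this to the Newton–Shamanskii iteration. Latouche and Ramaswami [15] introduced logarithmic reduction, and Bini and Meini [4] developed cyclic reduction. All of these methods approach $S$ from below. C.-H. Guo [8] and Chiang et al. [5] showed that the reduction algorithms slow down to the linear rate $1/2$ at null recurrence.

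Seo, Seo, and Kim [19] obtained the same rate for Newton's method at a non-simple solution, that is, one with a singular Fréchet derivative, provided that the convergence is not quadratic. Following Guo and Lancaster [9], they doubled the last Newton correction and proved that this is eventually more accurate than the ordinary step. He, Meini, and Rhee [12] accelerated cyclic reduction by a rank-one shift. Neither device keeps the guarantee that the iterates are lower bounds.

These results leave a basic question open: can any method keep this guarantee and still converge superlinearly at null recurrence? We study it under the following conditions.

**Assumption 1.1.** For the MPE (1.1):

1) $A=\sum_kA_k$ is irreducible and stochastic, with stationary vector $\pi$.
2) The drift $\pi^T\sum_k(k-1)A_k\mathbf 1$ is zero.
3) There are indices $i_0,i_1,\dots,i_\ell=i_0$ and $k_1,\dots,k_\ell$ such that $(A_{k_t})_{i_{t-1}i_t}>0$ for all $t$ and $\sum_t(k_t-1)\neq0$.

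Condition 3) only excludes chains whose level stays bounded. It holds when $A_0$ is irreducible, as in [19], where the coefficient of $X$ corresponds to our $A_1-I$.

We need a precise class of methods.

**Definition 1.2.** A *program* starts with the *registers* $I,A_0,\dots,A_n$. An *operand* is a real linear combination of the available registers. Each *step* creates one new register from operands, namely

- (P) a product $UV$,
- (I) an inverse $U^{-1}$, or
- (L) the solution $H$ of a linear matrix equation that is homogeneous in the sense of Definition 1.3,

$$\sum_{i=1}^qL_iHR_i=C. \tag{1.2}$$

The *output* $Z$ is an operand, and the *cost* is the number of steps. Linear combinations are free, and $q$ is arbitrary. The same program is used for all orders $m$. It *breaks down* at an input if the matrix in a step (I), or the operator in a step (L), is singular.

**Definition 1.3.** The registers $I$ and $A_k$ are *homogeneous* of degrees $0$ and $k-1$. A linear combination of homogeneous registers of one degree is homogeneous of that degree, and the zero operand may be given any degree. A product of homogeneous operands is homogeneous, and degrees add. The inverse of a homogeneous operand of degree $0$ is homogeneous of degree $0$.

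Equation (1.2) is *homogeneous* if all its operands are homogeneous, $\deg L_i+\deg R_i=0$ for all $i$, and the numbers $\deg L_i$ are all nonnegative or all nonpositive. Its solution is then homogeneous of degree $\deg C$.

Replacing $A_k$ by $t^{k-1}A_k$ rescales the unknown in (1.1) and multiplies a homogeneous matrix of degree $d$ by $t^d$. The Newton correction equation is homogeneous (Lemma 2.4). Steps (P) and (I) need not be homogeneous, so Cayley transforms and matrix sign iterations are allowed.

**Definition 1.4.** A program is *one-sided* if it breaks down at no strictly admissible tuple, and either $Z\le S$ at all such tuples or $Z\ge S$ at all such tuples.

Our results are as follows.

- A one-sided program of cost $s$ has error at least $c\theta^s$ on *every* equation that satisfies Assumption 1.1, including scalar ones (Theorem 3.7). Under the irreducibility hypotheses of [19], Newton's method is therefore optimal among one-sided programs up to a constant factor in cost. The bound extends to subtraction-free lower approximations that solve arbitrary linear equations (Corollary 3.9).
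- For $n=2$, a program of cost $s$ without steps (L) that always returns $0\le Z\le S$ is dominated entrywise by $s+2$ steps of cyclic reduction (Theorem 2.6).
- Without one-sidedness, and with data-dependent scalars and low-rank auxiliary matrices allowed, the bound $c\theta^s$ holds in the worst case over equations of unbounded order with prescribed row sums (Theorem 4.3). On that class the ordinary Newton step has a smaller worst-case error than any relaxed last step, including the doubled one (Theorem 4.4).

We know of no earlier lower bound of this kind for (1.1). Bini, Latouche, and Meini [3] identified the fastest member of one family of fixed point iterations. Kung [13] bounded the order of scalar rational iterations in terms of their cost, but such bounds permit quadratic convergence.

Several of our tools are borrowed. Esparza, Kiefer, and Luttenberger [6] identified Newton iterates with finite-index approximations of context-free languages, and Salomaa [18] showed that the Dyck language has infinite index. Lemmas 3.3 and 3.4 are quantitative relatives of these facts. Hankel rank is the classical invariant of rational series [1], and Nisan [17] used it for lower bounds in noncommutative computation. Hard instances whose dimension grows with the number of steps go back to Nemirovsky and Yudin [16].

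Section 2 attaches a power series to each program and proves the optimality of cyclic reduction. Section 3 contains the main lower bound. Section 4 treats methods that are not one-sided, and Section 5 gives examples. Throughout, arithmetic is exact, $\|\cdot\|$ is the maximum row sum norm, and $|Y|$ is the entrywise absolute value.

## 2. Power series of a program for an MPE.

We use words $w=k_1\cdots k_\ell$ over the alphabet $\{0,\dots,n\}$, with length $|w|=\ell$ and empty word $\emptyset$. Put $A_w=A_{k_1}\cdots A_{k_\ell}$. The *displacement* of $w$ is $d(w)=\sum_t(k_t-1)$, and the *heights* of $w$ are the displacements of its prefixes.

For $h\ge1$, let $\mathcal F_h$ be the set of words that reach the height $-h$ for the first time at their last letter. Let $\chi$ be the indicator function of $\mathcal F_1$. The first passage interpretation of $S$ [2] says that, for admissible tuples,

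$$S=\sum_w\chi(w)A_w. \tag{2.3}$$

A *series* is a real function $z$ on words, written formally as $\sum_wz(w)w$ and multiplied by concatenation. Its *support* is the set of words on which it is nonzero. Lemmas 2.1–2.3 do not use the homogeneity of (1.2).

**Lemma 2.1.** *Suppose that a program does not break down at the zero tuple. Then each register or operand $Y$ has a series $y$ with the following property. For every $\mathbf A$, the program breaks down at $t\mathbf A$ for only finitely many $t$, and $Y(t\mathbf A)$ is a rational function of $t$ with Taylor series $\sum_wt^{|w|}y(w)A_w$.*

*Proof.* Carry out the steps on series, with the letter $k$ in place of $A_k$. Step (I) is the special case $UH=I$ of (1.2), so only (1.2) needs comment. Denote operands and their series by the same symbols. There is no breakdown at zero, so $\xi=\sum_iL_i(\emptyset)R_i(\emptyset)\ne0$. Thus (1.2) reads

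$$\xi H=C-\sum_i\ \sum_{(u,v)\ne(\emptyset,\emptyset)}L_i(u)R_i(v)\,uHv, \tag{2.4}$$

which determines the coefficients of $H$ by induction on length. The same uniqueness holds for matrix power series in $t$, so the substitution $k\mapsto tA_k$ gives the Taylor series. Rationality follows from Cramer's rule, since all determinants involved are nonzero at $t=0$. □

Individual coefficients can be read off at nilpotent inputs. For $M\ge1$, let $\mathcal W$ be the set of words of length at most $M$. Let $W_k$ be the matrix indexed by $\mathcal W$ whose $(w,wk)$ entry is $1$ when $|w|<M$ and whose other entries are $0$. At the input $B_k=\eta_kW_k$ the Taylor series terminates. If there is no breakdown and $z$ is the series of the output, then

$$Z(\mathbf B)_{\emptyset,w}=z(w)\eta_w,\qquad w\in\mathcal W, \tag{2.5}$$

where $\eta_w=\eta_{k_1}\cdots\eta_{k_\ell}$. The same formula holds for $S$ and $\chi$ when $\mathbf B$ is admissible.

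**Lemma 2.2.** *Suppose that a subspace $\mathcal X$ is invariant under all input matrices and that there is no breakdown. Then $\mathcal X$ is invariant under all registers. Their restrictions to $\mathcal X$ are the registers obtained from the restricted inputs, and that run does not break down.*

*Proof.* We use induction on the steps, and again only (1.2) needs comment. Let $\mathcal T$ be the algebra of matrices that leave $\mathcal X$ invariant. The operator $H\mapsto\sum_iL_iHR_i$ is injective and maps $\mathcal T$ into itself, so it is a bijection of $\mathcal T$. Restriction maps $\mathcal T$ onto $\operatorname{End}(\mathcal X)$ and intertwines this operator with the restricted one. The latter is therefore surjective, hence invertible. □

**Lemma 2.3.** *Let a one-sided program have output series $z$. Then $\chi-z$ has constant sign. If $Z\ge0$ at all strictly admissible tuples, then $z\ge0$. At every admissible $\mathbf A$ where the program does not break down,*

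$$|S-Z|=\sum_w|\chi(w)-z(w)|\,A_w. \tag{2.6}$$

*Proof.* The sign statements follow from (2.5) with $\eta_k=1/(n+2)$. Hence each entry $\varphi(t)$ of $S(t\mathbf A)-Z(t\mathbf A)$ has Taylor coefficients of one sign. By (2.3) and Lemma 2.1, $\varphi$ is meromorphic in the unit disc. It has no pole on $[0,1)$, because $t\mathbf A$ is strictly admissible there.

By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So the Taylor series of $\varphi$ converges to $\varphi$ on $[0,1)$. Letting $t\uparrow1$ gives (2.6), by continuity and monotone convergence. □

The Newton iteration is $X_0=0$, $X_{k+1}=X_k+H_k$. With $X=X_k$, the correction $H=H_k$ solves

$$H-\sum_{j=0}^{n-1}L_jHX^j=F(X)-X,\qquad L_j=\sum_{l>j}A_lX^{l-1-j}. \tag{2.7}$$

The monotonicity in the next lemma is standard. We include the proof because reducible inputs are needed.

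**Lemma 2.4.** *The iterate $X_k$ is the output of a one-sided program of cost at most $(2n-1)k$. At strictly admissible tuples, $0\le X_k\le X_{k+1}\le S$.*

*Proof.* Horner's rule gives all $L_j$ and $F(X)$ with $n$ products, and the powers of $X$ take $n-2$ more. Since $\deg X=-1$ and $\deg L_j=j$, equation (2.7) is homogeneous.

Let $\mathbf A$ be strictly admissible, and put $A=\sum_lA_l$ and $\Psi=\sum_l\sum_{j<l}A_lS^j$. Then $(I-\Psi)(I-S)=I-A$ and $\mathbf 1-S\mathbf 1\ge\mathbf 1-A\mathbf 1>0$. Hence $\rho(\Psi)<1$. For $H\ge0$ we have $F'_S(H)\mathbf 1\le\Psi H\mathbf 1$, so $\rho(F'_S)<1$.

Suppose that $0\le X\le S$ and $X\le F(X)$. Then $(I-F'_X)^{-1}$ exists and preserves order, so $H\ge0$. The inequality $F(Y)\ge F(X)+F'_X(Y-X)$ holds for $Y\ge X$. With $Y=S$ it gives $X+H\le S$, and with $Y=X+H$ it gives $X+H\le F(X+H)$. Induction completes the proof. □

The *left quotient* of a series $z$ by a word $u$ is the series $u^{-1}z:v\mapsto z(uv)$. A space of series is *stable* if it is closed under left quotients.

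**Lemma 2.5.** *A series obtained from $1$ and $q$ letters by linear combinations and at most $s$ products and inverses lies in a stable space of dimension at most $(q+1)2^s$.*

*Proof.* The span of $1$ and the letters is stable. Let $\mathcal M$ be a stable space that contains all series computed so far. For a letter $a$,

$$a^{-1}(fg)=(a^{-1}f)g+f(\emptyset)\,a^{-1}g.$$

So, for $U,V\in\mathcal M$, the space $\mathcal M+\mathcal MV$ is stable and contains $UV$. Applying the same identity to $UU^{-1}=1$ gives $a^{-1}(U^{-1})\in\mathcal MU^{-1}$. Hence $\mathcal M+\mathcal MU^{-1}$ is stable, and it contains $U^{-1}$. Each step at most doubles the dimension. □

Let $S^{[b]}$ be the part of (2.3) formed by the words whose heights are all less than $b$. For $n=2$, cyclic reduction starts from $A_k^{(0)}=A_k$ and $\hat A^{(0)}=A_1$. With $K_j=(I-A_1^{(j)})^{-1}$, it computes

$$\begin{aligned}
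A_0^{(j+1)}&=A_0^{(j)}K_jA_0^{(j)},& A_1^{(j+1)}&=A_1^{(j)}+A_0^{(j)}K_jA_2^{(j)}+A_2^{(j)}K_jA_0^{(j)},\\
A_2^{(j+1)}&=A_2^{(j)}K_jA_2^{(j)},& \hat A^{(j+1)}&=\hat A^{(j)}+A_2^{(j)}K_jA_0^{(j)},
\end{aligned} \tag{2.8}$$

and returns $G_j=(I-\hat A^{(j)})^{-1}A_0$ at cost $7j+2$.

We recall the usual interpretation of (2.8) [2]. The matrices $A_0^{(j)},A_1^{(j)},A_2^{(j)}$ sum $A_w$ over the nonempty words that stop at their first visit, after the start, to a multiple of $2^j$, this multiple being $-2^j,0,2^j$ respectively. The matrix $\hat A^{(j)}$ is the part of $A_1^{(j)}$ with nonnegative heights. Therefore $G_j=S^{[2^j]}$.

**Theorem 2.6.** *Let a one-sided program of cost $s$ have no steps (L) and satisfy $0\le Z\le S$ at all strictly admissible tuples. Put $N=(n+2)2^s$. Then $Z\le S^{[N-1]}$ at every admissible tuple where the program does not break down. In particular, if $n=2$ and cyclic reduction does not break down either, then*

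$$Z\le G_{s+2}\le S.$$

*Proof.* By Lemma 2.3, $0\le z\le\chi$ and $Z=\sum_wz(w)A_w$. Let $w$ be in the support of $z$, and let $b$ be its largest height. Since $w\in\mathcal F_1$ and heights decrease only by unit steps, $w$ has prefixes $u$ of each displacement $b,b-1,\dots,-1$.

For such a prefix, $u^{-1}z$ is nonzero and is supported on words of displacement $-1-d(u)$. These $b+2$ quotients have disjoint supports, so they are linearly independent. Lemma 2.5 gives $b+2\le N$. Thus $Z\le S^{[N-1]}$, and for $n=2$ we have $N=2^{s+2}$. □

## 3. Analysis for the null recurrent case.

In this section $\mathbf A$ satisfies Assumption 1.1. Consider the chain that, in phase $i$, emits the letter $k$ and moves to phase $j$ with probability $(A_k)_{ij}$. Let $J_t$ be its phase at time $t$, and let $D_t$ be the displacement of the first $t$ letters.

**Lemma 3.1.** *There are $\sigma>0$, an integer $C_0\ge 1$, and a phase $i_0$ with the following properties.*

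*(a) For every initial phase, the linearly interpolated path $D_{Tt}/(\sigma\sqrt T)$ converges in law to standard Brownian motion as $T\to\infty$.*

*(b) $S\mathbf 1=\mathbf 1$. For every initial phase and every $h\ge1$, the height $-h$ is reached by time $C_0h^2$ with probability at least $1/2$.*

*(c) For $b\ge1$ and initial phase $i_0$, the set $[b,\infty)$ is reached before $-1$ with probability at least $1/(b+n-1)$. With probability at least $1/(2(b+n))$, this happens by time $C_0(b+n)^3$.*

*Proof.* Since the drift is zero, there is a vector $g$ with $(I-A)g=\sum_k(k-1)A_k\mathbf 1$. Normalize it so that $\max_ig_i=0$, and choose $i_0$ with $g_{i_0}=0$. Then $D_t+g_{J_t}$ is a martingale with bounded increments.

By the ergodic theorem, the averages of its conditional variances converge almost surely to a constant $\sigma^2$. If $\sigma=0$, every possible increment vanishes, so every closed walk has displacement zero. This contradicts condition 3). A martingale with bounded increments and such a limit $\sigma^2>0$ satisfies Donsker's theorem [11, Chapter 4], which proves (a).

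Let $\eta>0$. By (a), there are integers $C$ and $h_0$ such that, for $h\ge h_0$ and every initial phase, $-h$ is reached by time $Ch^2$ with probability at least $1-\eta$. Letting $\eta\to0$ gives $S\mathbf 1=\mathbf 1$. Taking $\eta=1/2$ and $C_0=Ch_0^2$ gives the rest of (b).

For (c), let $\tau$ be the first time that $D_t\ge b$ or $D_t=-1$, and let $p$ be the probability of the first alternative. Optional stopping gives $0\le p(b+n-2)-(1-p)$, so $p\ge1/(b+n-1)$. By (b) and the Markov property, $\tau>(b+n)C_0b^2$ has probability at most $2^{-(b+n)}\le1/(2(b+n))$. Subtracting gives the last claim. □

**Corollary 3.2.** *Under Assumption 1.1, a program as in Theorem 2.6 that does not break down at $\mathbf A$ satisfies*

$$\|S-Z\|\ge\frac1{(n+2)2^s+n-2}.$$

*Proof.* By Lemma 3.1(b), the sum of row $i_0$ of $S-S^{[N-1]}$ is the probability of reaching $[N-1,\infty)$ before $-1$. Apply Theorem 2.6 and Lemma 3.1(c). □

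This argument fails for steps (L), because Newton iterates already contain words of unbounded height. The idea for the general case is that a linear equation can produce a long ascent and a long descent, but only one such turn at a time.

Let $\mathcal C_0$ be the set of words of length at most one. Let $\mathcal C_{j+1}$ consist of the products $w_1\cdots w_p$ of words in $\mathcal C_j$ for which the nonzero terms of $d(w_1),\dots,d(w_p)$ change sign at most once. Then $\mathcal C_j\subseteq\mathcal C_{j+1}$. A word is a *$j$-barrier* if it does not occur as a consecutive subword of any word in $\mathcal C_j$. Any word that contains a $j$-barrier is itself a $j$-barrier.

**Lemma 3.3.** *Suppose that a program does not break down at zero. A homogeneous register of degree $d$ created within the first $j$ steps is supported on words of $\mathcal C_j$ with displacement $d$.*

*Proof.* We use induction on $j$. The claim holds for the initial registers and passes to homogeneous operands. A product has two factors, so there is at most one change of sign.

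For a homogeneous equation (1.2), which includes a homogeneous inverse, (2.4) shows that each word in the support of $H$ has the form

$$u_1\cdots u_p\,x\,v_p\cdots v_1.$$

Here $x$ is in the support of $C$, and each pair $(u_l,v_l)$ comes from the supports of some pair $(L_i,R_i)$. Hence $d(v_l)=-d(u_l)$, and the numbers $d(u_l)$ are all nonnegative or all nonpositive. Whatever the sign of $d(x)$, the sequence of displacements changes sign at most once. Its sum is $\deg C$. □

**Lemma 3.4.** *There are an absolute integer $\Lambda\ge2$ and an integer $T_0$ depending on $\mathbf A$ with the following property. For every $j\ge0$ and every initial phase, the first $T_0\Lambda^j$ letters form a $j$-barrier with probability at least $1/2$.*

*Proof.* Split a path into seven consecutive blocks of equal duration. Call it a *zigzag* if the whole of block 3 lies strictly above blocks 1 and 5, and the whole of block 7 lies strictly above block 5.

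Suppose that a word is a zigzag and that its blocks 1, 3, 5, 7 are $j$-barriers. We claim that it is a $(j+1)$-barrier. Otherwise it occurs in a product $w_1\cdots w_p$ as in the definition of $\mathcal C_{j+1}$. None of the four blocks lies within a single factor, so each contains a boundary between factors. The heights at these four boundaries go up, down, and up. Hence three of the factors have positive, negative, and positive displacement, in this order. This is a contradiction.

The zigzags form a nonempty open set of continuous paths on $[0,7]$ starting at $0$. Let $2\gamma>0$ be its Wiener measure. By Lemma 3.1(a), there is $T_0\ge2$ such that, for $T\ge T_0$ and every initial phase, the first $7T$ letters form a zigzag with probability at least $\gamma$. Choose $\ell$ with $(1-\gamma/2)^\ell\le\gamma/8$, and put $\Lambda=7\ell$.

We prove the lemma with $1-\gamma/8$ in place of $1/2$. Every word of length at least two is a $0$-barrier. Assume the claim for $j$, and put $T=T_0\Lambda^j$. From any phase, the next $7T$ letters form a $(j+1)$-barrier with probability at least $\gamma-4(\gamma/8)=\gamma/2$. By the Markov property, $\ell$ consecutive attempts all fail with probability at most $\gamma/8$. This proves the claim for $j+1$. □

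The next lemma accounts for the products and inverses that are not homogeneous.

**Lemma 3.5.** *Let $z$ be the output series of a program of cost at most $s$ that does not break down at zero. If $x$ is an $s$-barrier, then the infinite matrix $(z(uxv))_{u,v}$ has rank at most $(n+2+s)2^s|x|$.*

*Proof.* Let $Y_1,\dots,Y_q$ be the series of the homogeneous registers other than $I$, so $q\le n+1+s$. All other registers are obtained from these and $I$ by linear combinations, products, and inverses. Perform those operations with $Y_l(\emptyset)+y_l$ in place of $Y_l$, where the $y_l$ are new letters. The constant terms are unchanged, so the inverses exist. We obtain a series $r$ that becomes $z$ under the substitution $y_l\mapsto Y_l-Y_l(\emptyset)$.

By Lemma 2.5, $r$ lies in a stable space of dimension $N_1\le(n+2+s)2^s$. Writing the left quotients in a basis of this space gives vectors $\alpha,\beta$ and $N_1\times N_1$ matrices $\Phi_l$ such that

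$$r(y_{l_1}\cdots y_{l_p})=\alpha^T\Phi_{l_1}\cdots\Phi_{l_p}\beta.$$

Put $\Phi(w)=\sum_lY_l(w)\Phi_l$. Then

$$z(w)=\sum_{w=w_1\cdots w_p}\alpha^T\Phi(w_1)\cdots\Phi(w_p)\beta,$$

where the sum is over all factorizations into nonempty words. By Lemma 3.3, $\Phi$ vanishes outside $\mathcal C_s$.

Hence every contributing factorization of $uxv$ has a boundary strictly inside $x$. Group the factorizations by the position of the first such boundary. Each group sums to $f(u)^Tg(v)$ for some functions $f,g$ with values in $\mathbb R^{N_1}$. There are fewer than $|x|$ groups. □

We now show that a series of such small rank cannot be close to $\chi$.

**Proposition 3.6.** *Put $\theta=(4\Lambda)^{-3}$. There is $c_1\in(0,1]$, depending only on $\mathbf A$, such that the output series $z$ of every program of cost at most $s$ that does not break down at zero satisfies*

$$\mathcal E:=\sum_{|w|\le\theta^{-s}/c_1}|z(w)-\chi(w)|\,(A_w\mathbf 1)_{i_0}\ \ge\ c_1\theta^s. \tag{3.9}$$

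*Proof.* Put

$$T=T_0\Lambda^s,\qquad N=(n+2+s)2^sT,\qquad \bar b=T+n\big(m(N+1)+1\big).$$

Since $n+2+s\le(n+2)2^s$, we have $N+1\le\bar b\le C_1(4\Lambda)^s$, where $C_1$ depends only on $\mathbf A$. We construct test words $uxv$ in three parts.

*Prefixes.* For $1\le a\le m(N+1)$, apply Lemma 3.1(c) with $b=T+an$. When the chain first reaches $[b,\infty)$, its height lies in $[b,b+n-2]$. So there are at most $mn$ possible pairs of height and phase.

Hence there are a height $h_a\in[b,b+n-2]$, a phase $j_a$, and a set $\mathcal U_a$ of words with

$$\sum_{u\in\mathcal U_a}(A_u)_{i_0j_a}\ge\frac1{2mn\bar b}.$$

The words of $\mathcal U_a$ have nonnegative heights, displacement $h_a$, and length at most $C_0\bar b^3$, and they first reach $[b,\infty)$ at their last letter. In particular, none is a proper prefix of another.

The $h_a$ are distinct and exceed $T$. Some $N+1$ indices $a$ share the same phase $j_a=j$, and we keep only these. Let $\mu_a$ be the probability distribution on $\mathcal U_a$ proportional to $(A_u)_{i_0j}$.

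*Middle parts.* Let $\mathcal B$ be the set of $s$-barriers of length $T$. By Lemma 3.4, there is a phase $j'$ with

$$\sum_{x\in\mathcal B}(A_x)_{jj'}\ge\frac1{2m}.$$

*Suffixes.* Fix $x\in\mathcal B$. For each retained index $a$, the number $h=h_a+d(x)+1$ lies between $1$ and $n\bar b$. Let $\mathcal V_a$ be the set of words in $\mathcal F_h$ of length at most $C_0n^2\bar b^2$. By Lemma 3.1(b), $\sum_{v\in\mathcal V_a}(A_v\mathbf 1)_{j'}\ge1/2$. Let $\mu'_a$ be the probability distribution on $\mathcal V_a$ proportional to $(A_v\mathbf 1)_{j'}$.

*Comparison with the identity matrix.* Let $u\in\mathcal U_a$ and $v\in\mathcal V_{a'}$. Then $d(uxv)=h_a-h_{a'}-1$, and all heights of $ux$ are nonnegative because $h_a>T$. Hence $\chi(uxv)=\delta_{aa'}$. Define the $(N+1)\times(N+1)$ matrix

$$\Gamma_{aa'}=\sum_{u\in\mathcal U_a}\ \sum_{v\in\mathcal V_{a'}}\mu_a(u)\,\mu'_{a'}(v)\,z(uxv).$$

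By Lemma 3.5, its rank is at most $N$. So $\Gamma$ is singular, and $\|\Gamma-I\|\ge1$. Writing $e=|z-\chi|$, we obtain

$$1\le\sum_{a,a'}|\Gamma_{aa'}-\delta_{aa'}|\le4mn\bar b\sum_{a,a'}\ \sum_{u\in\mathcal U_a}\ \sum_{v\in\mathcal V_{a'}}e(uxv)\,(A_u)_{i_0j}\,(A_v\mathbf 1)_{j'}. \tag{3.10}$$

*Summation.* Multiply (3.10) by $(A_x)_{jj'}$ and sum over $x\in\mathcal B$. Note that

$$(A_u)_{i_0j}(A_x)_{jj'}(A_v\mathbf 1)_{j'}\le(A_{uxv}\mathbf 1)_{i_0}.$$

For fixed $a$, the word $uxv$ determines $u$, since no word of $\mathcal U_a$ is a proper prefix of another. It then determines $x$ and $v$, and $d(v)$ determines $a'$. Thus each word is counted at most $N+1$ times.

All these words have length at most $3C_0n^2\bar b^3$, which is at most $\theta^{-s}/c_1$ when $c_1$ is small enough. Therefore

$$\frac1{2m}\le4mn\bar b\,(N+1)\,\mathcal E,\qquad\text{so}\qquad \mathcal E\ge\frac1{8m^2n\bar b^2}.$$

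The last quantity is at least $c_1\theta^s$ when $c_1$ is small enough. Both conditions on $c_1$ are independent of $s$ and of the program. □

We can now prove the main theorem.

**Theorem 3.7.** *There is an absolute constant $\theta\in(0,1)$ with the following property. For every $\mathbf A$ satisfying Assumption 1.1, there is $c>0$ such that every one-sided program of cost at most $s$ that does not break down at $\mathbf A$ satisfies*

$$\|Z(\mathbf A)-S(\mathbf A)\|\ge c\,\theta^s. \tag{3.11}$$

*The same bound holds at every admissible tuple $\mathbf B$ of the same order with $B_k\ge(1-c\theta^s)A_k$ for all $k$, provided that the program does not break down at $\mathbf B$.*

*Proof.* Put $c=c_1/2$. For $|w|\le\theta^{-s}/c_1$, Bernoulli's inequality gives $B_w\ge(1-c\theta^s)^{|w|}A_w\ge A_w/2$. By (2.6) and (3.9), row $i_0$ of $|S(\mathbf B)-Z(\mathbf B)|$ has sum at least $c_1\theta^s/2$. The case $\mathbf B=\mathbf A$ is (3.11). □

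The second statement covers nearly null recurrent equations. If $B_k\ge(1-\delta)A_k$, then an error below $\delta$ at $\mathbf B$ requires a cost greater than $\log(c/\delta)/\log(1/\theta)$.

**Corollary 3.8.** *Let Assumption 1.1 hold. Suppose that each iterate $Z_k$ is the output of a one-sided program of cost at most $\kappa k$ that does not break down at $\mathbf A$. Then*

$$\liminf_{k\to\infty}\|Z_k-S\|^{1/k}\ge\theta^\kappa>0.$$

*If, in addition, $A_0$, $A_1$, and $\sum_{k\ge2}A_k$ are irreducible, then the least cost at which a one-sided program attains error $\varepsilon$ at $\mathbf A$ is $\Theta(\log(1/\varepsilon))$. Newton's method attains this order.*

*Proof.* The lower bounds follow from (3.11). Under the additional hypotheses, [19, Theorem 2.2] shows that Newton's iteration is well defined, that $S>0$, and that the Jacobian at $S$ is irreducible. So (1.1) is a strongly connected monotone polynomial system with a positive least solution. For such a system, Newton's method gains one correct bit per iteration after a fixed number of iterations [7]. Now apply Lemma 2.4. □

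For subtraction-free computations, homogeneity need not be assumed.

**Corollary 3.9.** *Consider a computation that uses nonnegative linear combinations, products, and arbitrary equations $H=C+\sum_iL_iHR_i$ with $\sum_iL_iR_i<1$ at the scalar zero input. Suppose that it does not break down and returns $Z\le S$ at every strictly admissible tuple. Then Theorem 3.7 applies to it, with $s$ the number of products and equations.*

*Proof.* By (2.4), all series are nonnegative, so no cancellation occurs. Delete the registers and the terms whose series vanish, and then the registers on which the output does not depend.

Working backward from the output, we find for each remaining register or operand $Y$ two words $u,v$ with

$$u\operatorname{supp}(Y)\,v\subseteq\operatorname{supp}(z)\subseteq\mathcal F_1.$$

The last inclusion follows from Lemma 2.3. So all words of $Y$ have the same displacement, which we take as its degree.

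For a remaining term $L_iHR_i$, choose words $u',x,v'$ in the supports of $L_i,H,R_i$, and take $u,v$ as above for $Y=H$. Then $u(u')^lx(v')^lv\in\mathcal F_1$ for all $l$. This forces $d(u')+d(v')=0$ and $d(u')\ge0$. Hence every remaining equation is homogeneous, and the computation is a one-sided program. □

The scalars may also depend on the data, as long as a vanishingly small extra block does not affect them.

**Corollary 3.10.** *Let a fixed sequence of $s$ steps be a program for every value of its vector $\lambda$ of scalars, and let a method choose $\lambda$ from its input. Let $\mathbf A$ satisfy Assumption 1.1, and suppose that the program with $\lambda(\mathbf A)$ breaks down neither at $\mathbf A$ nor at zero. Suppose also that, for every nonnegative tuple $\mathbf B$, the method returns $0\le Z\le S$ at the direct sum $\mathbf A\oplus t\mathbf B$ for all small $t>0$, and that $\lambda(\mathbf A\oplus t\mathbf B)\to\lambda(\mathbf A)$ as $t\to0$. Then (3.11) holds.*

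*Proof.* For $\lambda$ near $\lambda(\mathbf A)$, the output series $z_\lambda$ exists and each coefficient is continuous in $\lambda$. Take $B_k=W_k$. Lemma 2.2 and (2.5) give $0\le z_\lambda(w)\le\chi(w)$ for $|w|\le M$ and $\lambda=\lambda(\mathbf A\oplus t\mathbf B)$. Let $t\to0$. Since $M$ is arbitrary, $0\le z_{\lambda(\mathbf A)}\le\chi$.

The Taylor series in Lemma 2.1 is therefore dominated by (2.3) and converges on the closed unit disc. So (2.6) holds at $\mathbf A$, and Proposition 3.6 applies. □

## 4. Modified Newton methods and shifts.

We now drop one-sidedness. A single equation can then be easy (Example 5.1), so we consider the worst case over a class.

Fix positive numbers $p_0,\dots,p_n$ with $\sum_kp_k=\sum_kkp_k=1$. Let $\mathcal K(p)$ be the set of tuples of positive matrices, of any order, such that $A_k\mathbf 1=p_k\mathbf 1$ for all $k$. These tuples satisfy Assumption 1.1 and the hypotheses of [19]. Put $f(x)=\sum_kp_kx^k$, and let $x_k$ be the Newton iterates for $x=f(x)$ with $x_0=0$.

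**Lemma 4.1.** *For every $\mathbf A\in\mathcal K(p)$, Newton's method does not break down, and $\|S-X_k\|=1-x_k$. Moreover, $1-x_{k+1}\le(1-x_k)/2$, so $\|S-X_k\|\le2^{-k}$.*

*Proof.* On $[0,1)$, the function $1-f'$ is positive, decreasing, and concave, and it vanishes at $1$. Hence

$$\tfrac12(1-x)(1-f'(x))\le f(x)-x<(1-x)(1-f'(x)),$$

because $f(x)-x=\int_x^1(1-f')$. Thus $0<1-x_{k+1}\le(1-x_k)/2$.

Suppose that $X_k$ is defined. Since $A_w\mathbf 1=p_w\mathbf 1$, Lemmas 2.3 and 2.4, applied to $\mathbf A$ and to the scalar tuple $p$, give $0\le X_k\le S$ and $(S-X_k)\mathbf 1=(1-x_k)\mathbf 1$. So $\|X_k\|=x_k$, and $F'_{X_k}$ has norm at most $f'(x_k)<1$. Therefore $X_{k+1}$ is defined. □

To include shift techniques, we allow additional inputs $Q_1,Q_2,\dots$ whose ranks sum to at most $r$. An *$r$-augmented program of cost $s$* is a computation by products, inverses, and linear matrix equations that becomes a program of cost $s$ when the $Q_j$ are replaced by zero and the identically vanishing terms are deleted. Its series is the series of that program. Examples with $r=1$ are shifted cyclic reduction [12] and Newton's method started from a rank-one stochastic matrix.

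Given $M\ge1$, $\delta\in(0,1)$, and $r\ge0$, put $\nu=r|\mathcal W|+2$ and $m=\nu|\mathcal W|$, and define

$$A_k=p_k\Big[(1-\delta)\,W_k\otimes I_\nu+\tfrac1m\,\mathbf b\mathbf 1^T\Big],\qquad \mathbf b=\mathbf 1-(1-\delta)(W_k\otimes I_\nu)\mathbf 1. \tag{4.12}$$

The vector $\mathbf b$ is positive and independent of $k$, so $\mathbf A\in\mathcal K(p)$.

**Lemma 4.2.** *Suppose that an $r$-augmented program does not break down at the tuple (4.12), with any choice of the $Q_j$. Then its series $z$ exists, and*

$$\|Z-S\|\ge(1-\delta)^M\sum_{|w|\le M}|z(w)-\chi(w)|\,p_w. \tag{4.13}$$

*Proof.* For $y\in\mathbb R^\nu$, require that $\mathbf 1^Ty=0$ and that $Q_j(\zeta\otimes y)=0$ for all $j$ and all $\zeta\in\mathbb R^{\mathcal W}$. These are at most $1+r|\mathcal W|<\nu$ linear conditions. So there is a solution with $\|y\|_\infty=1$.

The map $\zeta\mapsto\zeta\otimes y$ is an isometry in the maximum norm. Its range $\mathcal X$ is invariant under all inputs. On $\mathcal X$, the $Q_j$ act as zero and $A_k$ acts as $B_k=(1-\delta)p_kW_k$.

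By Lemma 2.2, there is no breakdown at $\mathbf B$, and $Z$ restricts to $Z(\mathbf B)$. Every $B_k$ annihilates the coordinate vector of $\emptyset$. Applying Lemma 2.2 to that line shows that there is no breakdown at zero, so $z$ exists.

By (2.3), $S$ restricts to $S(\mathbf B)$. Therefore $\|Z-S\|\ge\|Z(\mathbf B)-S(\mathbf B)\|$. By (2.5), the absolute sum of row $\emptyset$ of the last matrix is at least the right side of (4.13). □

**Theorem 4.3.** *There is $c>0$, depending only on $p$, with the following property. For all integers $s,r\ge0$, there is a single tuple $\mathbf A\in\mathcal K(p)$ at which every $r$-augmented program of cost at most $s$ either breaks down or satisfies*

$$\|Z-S\|\ge c\,\theta^s.$$

*The program, its scalars, and the matrices $Q_j$ may depend on $\mathbf A$ in any way.*

*Proof.* Let $c_1$ be the constant of Proposition 3.6 for the scalar tuple $p$. In (4.12), take $M=\lfloor\theta^{-s}/c_1\rfloor$ and $\delta=1/(2M)$. Then $(1-\delta)^M\ge1/2$, and (4.13) and (3.9) give the claim with $c=c_1/2$. □

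Together with Lemma 4.1, this shows that $\Theta(\log(1/\varepsilon))$ steps are necessary and sufficient for error $\varepsilon$ uniformly on $\mathcal K(p)$. Line searches, extrapolation, and shifts of bounded rank can change only the constant. The order of the hard instance is doubly exponential in $s$, so this does not contradict faster convergence for a fixed equation.

For a relaxed last step, the worst case can be computed exactly.

**Theorem 4.4.** *For every $k\ge0$ and every real $\omega$,*

$$\sup_{\mathbf A\in\mathcal K(p)}\|X_k+\omega H_k-S\|=(1-x_{k+1})+|\omega-1|\,(x_{k+1}-x_k). \tag{4.14}$$

*In particular, let $Y_{k+1}=X_k+2H_k$ be the modified Newton iterate of [19]. For every $\eta>0$, there is $\mathbf A\in\mathcal K(p)$ with*

$$\|Y_{k+1}-S\|\ge(2-\eta)\,\|X_{k+1}-S\|.$$

*Proof.* Write $X_k+\omega H_k-S=(\omega-1)H_k-(S-X_{k+1})$. By Lemmas 2.3 and 2.4, the series of $X_k$, $H_k$, and $S-X_{k+1}$ are nonnegative, and they sum to $\chi$. Their coefficients are integers, since $\xi=1$ in (2.4) for the equation (2.7). So they are indicator functions of disjoint sets of words.

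The total $p$-weights of the last two sets are $x_{k+1}-x_k$ and $1-x_{k+1}$. Since $A_w\mathbf 1=p_w\mathbf 1$, the triangle inequality gives the upper bound in (4.14). The lower bound follows from (4.13) with $r=0$, $\delta=M^{-2}$, and $M\to\infty$.

For $\omega=2$, the right side of (4.14) is $1-x_k$. By Lemma 4.1, this is at least $2(1-x_{k+1})=2\|X_{k+1}-S\|$. □

## 5. Examples.

The following two examples are computed in closed form. They show the roles of the hypotheses.

**Example 5.1.** Let $m=1$, $n=2$, and $\mathbf A=(\frac12,0,\frac12)$, so that $S=1$. Newton's method has error $2^{-k}$ after $k$ iterations, and cyclic reduction has error $1/(2^j+1)$ after $j$ iterations. By Corollary 3.2, a program with $s$ products and inverses that always returns nonnegative lower bounds has error at least $2^{-s-2}$ here.

In contrast, the doubled step $Y_1=2(I-A_1)^{-1}A_0$ is exact for this equation. So one-sidedness cannot be omitted from Theorem 3.7. Indeed, the series of $Y_1$ has coefficient $2$ at the word $0$ and coefficient $0$ at the word $200$, whereas $\chi$ equals $1$ at both.

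**Example 5.2.** Let $p=(\frac13,\frac13,\frac13)$. These are the row sums of the null recurrent test problems in [19, Example 5.2], where doubling reduced the average number of iterations from $26$ to about $11$ for random matrices of order $8$. Here $f(x)-x=(1-x)^2/3$, so $1-x_k=2^{-k}$.

On all of $\mathcal K(p)$, the error of $X_{k+1}$ is exactly $2^{-k-1}$. By Theorem 4.4, the worst-case error of $Y_{k+1}$ is $2^{-k}$. Thus, in the maximum row sum norm, the advantage of the doubled step does not set in uniformly in the order $m$.

Two questions remain. The constant $\theta$ obtained in Proposition 3.6 is very small, and its best value is unknown. Also, our bounds do not cover general inhomogeneous linear equations with coefficients of both signs, such as those of Newton's method started from $X_0=I$. We do not know whether Theorem 3.7 remains true when these are allowed.
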